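\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\bbR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\clC}{\mathcal C}
\newcommand{\clL}{\mathcal L}
\newcommand{\clN}{\mathcal N}
\newcommand{\clO}{\mathcal O}
\newcommand{\clS}{\mathcal S}
\newcommand{\clT}{\mathcal T}
\newcommand{\clU}{\mathcal U}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\linspan}{span}

\begin{document}
\title[Stabilization under strong convection]{Stabilization of nonautonomous linear parabolic equations with strong convection: the optimal order of the number of actuators for causal feedbacks}
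\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scalar parabolic equations are studied in a bounded Lipschitz domain of~$\bbR^d$, with measurable time-dependent reaction and convection coefficients bounded by~$R$ and~$B$. For fixed~$R$ and a fixed decay rate~$\mu$, the known estimates for explicit feedbacks ask for order~$B^d$ actuators. It is shown that, for $2\le R+\mu\le B^2$ and large~$B$, order $\bigl(B/\log(\ex+B^2/(R+\mu))\bigr)^d$ indicator actuators are enough, with an explicit projection feedback. In the same range this order cannot be lowered by any choice of square integrable actuators and any control law, linear or not, that does not use future values of the coefficients.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\bbR^d$, $d\ge1$, be a bounded connected Lipschitz domain. The system under study is
\begin{equation}\label{sys}
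\p_ty-\Delta y+y+ay+b\cdot\nabla y=\sum_{j=1}^Mu_j(t)\Phi_j,\qquad y(s)=y_s,
\end{equation}
for $t>s\ge0$, with homogeneous Dirichlet or Neumann boundary conditions. Any other constant diffusion coefficient is reduced to~$1$ by a dilation. We put $H\coloneqq L^2(\Omega)$, and $V\coloneqq H^1_0(\Omega)$ or $V\coloneqq H^1(\Omega)$ according to the boundary condition, and $A\coloneqq-\Delta+\mathbf1$. The actuators $\Phi_j\in H$ span a space~$\clU$, and $u$ is the input. The coefficients are measurable functions of~$(x,t)$ in the class
\[
\clC(R,B)\coloneqq\{(a,b)\mid |a|\le R\mbox{ and }|b|\le B\mbox{ a.e. in }\Omega\times(0,+\infty)\}.
\]
Solutions are understood in the weak sense.

Rodrigues~\cite[Thm.~2.8]{Rod22}, extending a result of Kunisch and Rodrigues~\cite{KunRod19}, proved an abstract theorem which covers merely bounded convection. In a rectangular domain it gives an oblique projection feedback that stabilizes~\eqref{sys} at any rate~$\mu$, provided there are enough indicator actuators. The proof is an energy estimate. It needs a Poincar\'e-like constant, of size~$M^{2/d}$, to dominate the square of the norm of the reaction-convection operator. For fixed~$R$ and~$\mu$ this takes order~$B^d$ actuators. We ask how many are really needed, among all controllers of the following kind.

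\begin{definition}\label{D:law}
A \emph{control law} on a set of coefficients assigns an input $u\in L^2_{\rm loc}([s,+\infty),\bbR^M)$ to each pair~$(a,b)$ in the set, each $s\ge0$, and each $y_s\in H$. It is \emph{causal} if, for all $t>s$, the restriction of~$u$ to~$(s,t)$ depends only on~$s$, on~$y_s$, and on the restriction of~$(a,b)$ to the times in~$(0,t)$. It is \emph{$\mu$-stabilizing}, $\mu\ge0$, if for each~$(a,b)$ there is a constant $\varrho=\varrho(a,b)$ such that
\begin{equation}\label{goal}
|y(t)|_H+|u|_{L^2(t,t+1)}\le\varrho\,\ex^{-\mu(t-s)}|y_s|_H\quad\mbox{for all }t\ge s\ge0\mbox{ and }y_s\in H.
\end{equation}
We write $M_*(R,B,\mu)$ for the least~$M$ such that some actuators $\Phi_1,\dots,\Phi_M\in H$ admit a causal $\mu$-stabilizing law on~$\clC(R,B)$.
\end{definition}

A causal law may be nonlinear and may have memory. It may also read the present value of the coefficients, as the feedback in~\cite{Rod22} does. Set
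\begin{equation}\label{Lambda}
\Lambda\coloneqq\log\Bigl(\ex+\frac{B^2}{R+\mu}\Bigr).
\end{equation}
Our main result, Theorem~\ref{T:main}, says that
\[
c\Bigl(\frac B\Lambda\Bigr)^d\le M_*(R,B,\mu)\le C\Bigl(\frac B\Lambda\Bigr)^d
\quad\mbox{if}\quad 2\le R+\mu\le B^2\quad\mbox{and}\quad B\ge B_0,
\]
where $c$, $C$, and~$B_0$ depend only on~$\Omega$. For fixed~$R$ and~$\mu$ with $R+\mu\ge2$, the correct order is thus $(B/\log B)^d$.

The upper bound comes from Theorem~\ref{T:suff}. For actuators of size and spacing~$h$ that fill a fixed fraction of the volume, energy estimates ask for $(1+R+\mu+B^2)h^2$ to be small. We need only that $(1+R+\mu)h^2\ex^{CBh}$ be small. The actuators of~\cite{Rod22} are allowed, and the feedback uses neither eigenfunctions nor the values of~$(a,b)$. The lower bound is Theorem~\ref{T:nec}. It holds already when $a\equiv-R$ and only~$b$ varies. It places no restriction on the shape of the actuators or on the size of~$\varrho$. Both theorems concern the scalar equation~\eqref{sys}; in the abstract class of~\cite{Rod22} the order~$B^d$ cannot be reduced, see section~\ref{S:remarks}.

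Feedbacks built from local averages go back to Azouani and Titi~\cite{AzoTit14}. Oblique projections in one dimension are quantified in~\cite{RodStu18}. Later work treats point actuators~\cite{KunRodWal23}, stochastic equations~\cite{AzmHeyRod26}, and Navier--Stokes flows in more general domains~\cite{PriRod26}. The feedback we use, a multiple of the orthogonal projection onto~$\clU$, appears for instance in~\cite{PriRod26}. These works rely on Hilbert space energy estimates. What is new in our upper bound is the condition on the actuators, which is obtained from the maximum principle. The logarithm reflects a classical fact: a trapping drift makes the principal eigenvalue exponentially small; see~\cite{Fri73,HamNadRus11}.

The Riccati feedbacks in~\cite{BarRodShi11,BreKunRod17} can act in a prescribed subdomain. They are computed from future values of the coefficients, so our lower bound does not apply to them. Two negative results are related to it. Karafyllis and Krstic~\cite{KarKrs18} found a limit on the disturbance gain attainable by static linear boundary feedback in one dimension. Huang and Liu~\cite{HuaLiu26} disproved null controllability of a stochastic heat equation by one localized control. Their proof combines adaptedness with Gaussian decay over shrinking time steps, and ours has analogous ingredients. In both of these works the control is absent from part of the domain, whereas our actuators may be supported everywhere.

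\medskip\noindent
{\em Contents.} Section~\ref{S:suff} proves stabilizability with the projection feedback. Section~\ref{S:nec} proves the lower bound and the main theorem. Sections~\ref{S:remarks} and~\ref{S:concl} contain comments and open questions. We write $\ball(x,r)$ for an open ball. The positive constants $c$ and~$C$ may change from line to line.

\section{Stabilizability by a projection feedback}\label{S:suff}
In this section $R,B,\mu\ge0$ are arbitrary, and constants depend only on~$\Omega$.

\subsection{Assumptions}
\begin{assumption}\label{A:act}
We have $\Phi_j=1_{\omega_j}$, where $\omega_1,\dots,\omega_M\subseteq\Omega$ are pairwise disjoint sets of positive measure, with union~$\omega$. For some $h>0$ and $\sigma\in(0,1]$,
\[
\operatorname{diam}\omega_j\le h\quad\mbox{for all }j,\qquad|\omega\cap\ball(x,h)|\ge\sigma h^d\quad\mbox{for all }x\in\Omega.
\]
\end{assumption}

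The rectangular actuators of~\cite[sect.~2.2]{Rod22} satisfy this with $h$ of order~$M^{-1/d}$ and $\sigma$ independent of~$M$. The orthogonal projection onto~$\clU$ and the feedback are
\begin{equation}\label{feed}
Py=\sum_{j=1}^M\frac{(y,1_{\omega_j})_H}{|\omega_j|}1_{\omega_j},\qquad\sum_{j=1}^Mu_j\Phi_j=-\lambda Py.
\end{equation}

We use the weak maximum principle and the following known bounds~\cite{BasHsu91,GyrSal11}. The Neumann heat kernel~$\Gamma^{\rm N}$ of a bounded connected Lipschitz domain satisfies
\begin{equation}\label{gauss}
c\,t^{-d/2}\ex^{-C|x-x'|^2/t}\le\Gamma^{\rm N}_t(x,x')\le C\,t^{-d/2}\ex^{-c|x-x'|^2/t},\qquad0<t\le1.
\end{equation}
The Dirichlet heat kernel is at most $\Gamma_t(x-x')$, where $\Gamma_t(x)\coloneqq(4\pi t)^{-d/2}\ex^{-|x|^2/(4t)}$. Let $S(t)$ be the semigroup generated by~$\Delta$ with the boundary condition of~\eqref{sys}, and let $L_b\coloneqq\p_t-\Delta+b\cdot\nabla$.

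\subsection{The stabilizing feedback}
The first lemma says that a solution which is very close to its upper bound at one point is fairly close to it nearby. It is a Harnack inequality with a power, in the spirit of~\cite{Wan97}.

\begin{lemma}\label{L:osc}
There are $C_1\ge1$ and $\theta\in(0,1)$ with the following property. Let $0<\tau\le1$ and $|b|\le B$. Let $w$ solve $L_bw=f$ for $t\in(0,\tau)$, with the boundary condition of~\eqref{sys}, $|w(0)|\le1$, and $|f|\le F$. Then, for almost all $x,x_0\in\Omega$,
\[
1-w(x,\tau)\le F\tau+C_1\ex^{C_1(B^2\tau+|x-x_0|^2/\tau)}\bigl(1-w(x_0,\tau)+F\tau\bigr)^\theta.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by zero changes~$w$ by at most~$F\tau$, so we may assume $F=0$. Then $v\coloneqq1-w$ takes values in~$[0,2]$. Put $g\coloneqq v(0)$.

Consider a function $\gamma\colon\Omega\to[0,4]$. Extend it outside~$\Omega$ by~$0$ in the Neumann case and by~$1$ in the Dirichlet case, and set
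\[
\clS\gamma\coloneqq1-S(\tau)(1-\gamma),\qquad I_\alpha\gamma(x)\coloneqq\tau^{-d/2}\int_{\bbR^d}\ex^{-\alpha|x-x'|^2/\tau}\gamma(x')\,\rmd x'.
\]
We claim that, for some $0<\alpha_1<\alpha_2$ depending only on~$\Omega$,
\begin{equation}\label{two-sided}
c\,I_{\alpha_2}\gamma\le\clS\gamma\le C\,I_{\alpha_1}\gamma\quad\mbox{in }\Omega.
\end{equation}
In the Neumann case this is~\eqref{gauss}. In the Dirichlet case, the lower bound follows from $\clS\gamma\ge\clS\min\{\gamma,1\}\ge\Gamma_\tau*\min\{\gamma,1\}$. For the upper bound write $\clS\gamma=S(\tau)\gamma+(1-S(\tau)1)$. The first term is at most $\Gamma_\tau*\gamma$. The second is a Brownian exit probability, bounded by $C\ex^{-c\operatorname{dist}(x,\p\Omega)^2/\tau}$. This is at most $CI_{\alpha_1}\gamma(x)$ for small~$\alpha_1$, because $\bbR^d\setminus\Omega$ has measure at least~$c\tau^{d/2}$ in each ball of radius~$\sqrt\tau$ centered on~$\p\Omega$.

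Next we remove the drift by squaring, which is the analytic form of the usual Girsanov estimate. With $q(t)\coloneqq1-S(t)(1-\sqrt g)$ we have
\begin{equation}\label{square}
\begin{aligned}
(\p_t-\Delta)v^2&=-2v\,b\cdot\nabla v-2|\nabla v|^2\le\tfrac12B^2v^2,\\
L_bq^2&=2q\,b\cdot\nabla q-2|\nabla q|^2\le\tfrac12B^2q^2.
\end{aligned}
\end{equation}
In the Dirichlet case, both $v$ and~$q$ equal~$1$ on the boundary. For either boundary condition the maximum principle gives
\begin{equation}\label{square2}
v(\tau)^2\le\ex^{B^2\tau/2}\clS(g^2),\qquad(\clS\sqrt g)^2\le\ex^{B^2\tau/2}v(\tau).
\end{equation}
Now use $g^2\le4\sqrt g$, the inequality $|x-x'|^2\ge\frac12|x_0-x'|^2-|x-x_0|^2$, and H\"older's inequality. With $\theta'\coloneqq\alpha_1/(4\alpha_2)$ they give
\[
I_{\alpha_1}(g^2)(x)\le4\ex^{\alpha_1|x-x_0|^2/\tau}(I_{\alpha_1/2}\sqrt g)(x_0)\le C\ex^{\alpha_1|x-x_0|^2/\tau}\bigl((I_{\alpha_2}\sqrt g)(x_0)\bigr)^{\theta'}.
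\]
Together with~\eqref{two-sided} and~\eqref{square2}, this proves the lemma with $\theta=\theta'/4$.
\end{proof}

\begin{theorem}\label{T:suff}
There is $C_0=C_0(\Omega)$ such that the following holds. Let Assumption~\ref{A:act} be satisfied, and let
\begin{equation}\label{cond}
\sigma^{-2}(1+R+\mu)\,\ex^{C_0(1+Bh)}\le\lambda\le h^{-2}\ex^{-C_0(1+Bh)}.
\end{equation}
Then, for all $(a,b)\in\clC(R,B)$ and all $t\ge s\ge0$, the solution of~\eqref{sys} with the feedback~\eqref{feed} satisfies
\begin{align}
|y(t)|_{L^\infty}&\le4\,\ex^{-\mu(t-s)}|y_s|_{L^\infty},\label{est-inf}\\
|y(t)|_H&\le C\Bigl((B+h^{-1})^{d/2}+\max_j|\omega_j|^{-1/2}\Bigr)\ex^{-\mu(t-s)}|y_s|_H.\label{est-H}
\end{align}
In particular, \eqref{feed} is a causal $\mu$-stabilizing law on~$\clC(R,B)$.
\end{theorem}

\begin{proof}
We may take $s=0$. Set
\[
\xi\coloneqq B+h^{-1},\qquad N\coloneqq\xi h=1+Bh,\qquad\tau\coloneqq h/\xi,\qquad\epsilon\coloneqq\lambda/(4\xi^2).
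\]
Then $B^2\tau\le\xi^2\tau=h^2/\tau=N$. By~\eqref{cond} we have $\tau\le h^2\le1$ and $1+R+\mu\le\lambda$, and both $\epsilon$ and~$\lambda\tau$ are at most~$\ex^{-C_0N}$.

\smallskip\noindent
\emph{Step 1: a barrier.} For either boundary condition in~\eqref{sys}, let $\varphi$ solve $-\Delta\varphi+\xi^2\varphi=\xi^21_\omega$ with the Neumann condition. Then $0\le\varphi\le1$. By~\eqref{gauss} and Assumption~\ref{A:act},
\[
\varphi(x)\ge\xi^2\int_{\tau/2}^\tau\ex^{-\xi^2t}\int_{\omega\cap\ball(x,h)}\Gamma^{\rm N}_t(x,x')\,\rmd x'\,\rmd t\ge\sigma\ex^{-CN}.
\]
For large~$C_0$, this and~\eqref{cond} give $\frac\lambda4\varphi^2\ge1+R+\mu$. The function $\phi\coloneqq1-\epsilon\varphi^2$ satisfies $\phi\ge1-\epsilon\ge\frac12$ and $\sup\phi<1$. Moreover, when tested with nonnegative bounded functions in~$H^1(\Omega)$,
\begin{equation}\label{barrier}
\begin{aligned}
L_b\phi&=2\epsilon\bigl(\xi^2\varphi^2-\xi^2\varphi1_\omega+|\nabla\varphi|^2-\varphi\,b\cdot\nabla\varphi\bigr)\\
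&\ge\epsilon\xi^2(\varphi^2-2\cdot1_\omega)\ge1+R+\mu-\tfrac\lambda21_\omega.
\end{aligned}
\end{equation}

\smallskip\noindent
\emph{Step 2: proof of~\eqref{est-inf}.} Let $|y_0|\le\frac14$ and $w\coloneqq\ex^{\mu t}y$. It suffices to prove $|w|\le\phi$ for all times. We have
\[
L_bw=(\mu-1-a)w-\lambda Pw.
\]
Since $P$ is a contraction in~$L^\infty$, the right-hand side is bounded by $2\lambda|w(t)|_{L^\infty}$. Hence
\begin{equation}\label{rough}
|w(t')|_{L^\infty}\le\ex^{2\lambda(t'-t)}|w(t)|_{L^\infty}\quad\mbox{for }t'\ge t.
\end{equation}
In particular $|w|\le\frac12\le\phi$ on~$[0,\tau]$.

Suppose that $|w|\le\phi$ on~$[0,t_1]$, where $t_1\ge\tau$. By~\eqref{rough}, there is $\delta>0$, independent of~$t_1$, such that $|w|\le1$ on $[0,t_1+\delta]$. Let $t\in(t_1,t_1+\delta)$ and let $x_0\in\omega_j$ satisfy $w(x_0,t)>\phi(x_0)$. Lemma~\ref{L:osc}, applied on $(t-\tau,t)$ with $F=2\lambda$, yields for $x\in\omega_j$
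\[
1-w(x,t)\le2\ex^{-C_0N}+C_1\ex^{2C_1N}\bigl(3\ex^{-C_0N}\bigr)^\theta\le\tfrac12,
\]
provided $C_0$ is large. Thus $Pw\ge\frac121_\omega$ almost everywhere on the set $\{w>\phi\}$. On that set the right-hand side of the equation for~$w$ is at most $1+R+\mu-\frac\lambda21_\omega$. We subtract~\eqref{barrier} and test with $\zeta\coloneqq(w-\phi)^+$, which belongs to~$V$ because $\phi>0$. This gives
\[
\tfrac12\tfrac{\rmd}{\rmd t}|\zeta|_H^2\le-|\nabla\zeta|_H^2+B|\nabla\zeta|_H|\zeta|_H\le\tfrac14B^2|\zeta|_H^2,\qquad\zeta(t_1)=0.
\]
So $w\le\phi$ on $[0,t_1+\delta]$. The same argument applies to~$-w$, and \eqref{est-inf} follows by induction.

\smallskip\noindent
\emph{Step 3: proof of~\eqref{est-H}.} By density we may assume that $y_0$ is bounded. Put $t_*\coloneqq\xi^{-2}\le1$, and note that $R,\mu,\lambda,B^2\le\xi^2$. The energy estimate gives $|y(t)|_H\le C|y_0|_H$ on~$[0,t_*]$. Let $v$ solve $L_bv=0$, $v(0)=|y_0|$, with the boundary condition of~\eqref{sys}. The first computation in~\eqref{square} gives $v(t_*)^2\le CS(t_*)(y_0^2)\le C\xi^d|y_0|_H^2$. By the maximum principle,
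\[
|y(t_*)|_{L^\infty}\le\ex^{Rt_*}\Bigl(|v(t_*)|_{L^\infty}+\lambda t_*\sup_{t\le t_*}|Py(t)|_{L^\infty}\Bigr)\le C\Bigl(\xi^{d/2}+\max_j|\omega_j|^{-1/2}\Bigr)|y_0|_H.
\]
It remains to apply~\eqref{est-inf} from time~$t_*$ on.
\end{proof}

\section{A lower bound for causal control laws}\label{S:nec}
In this section $2\le R+\mu\le B^2$, the actuators $\Phi_j\in H$ are arbitrary, and $a\equiv-R$. Until Theorem~\ref{T:nec} is proved, we fix a causal $\mu$-stabilizing law on $\{(-R,b)\mid|b|\le B\}$, and the constants $c$ and~$C$ depend only on~$d$.

The idea is as follows. A trapping drift forces the gradients of the controlled states to be much larger on one spherical shell than on a nearby inner shell. Causality transmits this steep increase outwards, along infinitely many shells that accumulate at a finite radius, and this contradicts the boundedness of the states. The actuators can interrupt such a chain of shells. However, the number of available shells doubles at each step, and too few actuators cannot interrupt every chain.

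\subsection{Normalization}
\begin{lemma}\label{L:unif}
There are $s\ge0$, a drift~$b^*$ with $|b^*|\le B$, and $D>0$ with the following property. For this initial time~$s$, \eqref{goal} holds with $\varrho=D$ for every drift $|b|\le B$ that equals~$b^*$ on~$(0,s)$.
\end{lemma}

\begin{proof}
Suppose not, and start from $s_0=0$ and $b_0=0$. Given $(s_j,b_j)$, there is a drift~$b_{j+1}$, equal to~$b_j$ on~$(0,s_j)$, for which \eqref{goal} with $s=s_j$ and $\varrho=j+1$ fails at some time~$t_j$ for some initial state. Put $s_{j+1}\coloneqq t_j+1$. Then $s_j\to+\infty$, and there is a drift that equals~$b_j$ on~$(0,s_j)$ for all~$j$. By causality it violates~\eqref{goal} for every~$\varrho$.
\end{proof}

Let $K=K(d)$ be a large constant, and put $\beta\coloneqq10K+2$ and $\ell\coloneqq\beta/B$. With~$s$ as in Lemma~\ref{L:unif}, consider $w(x,t)\coloneqq\ex^{\mu\ell^2t}y(\ell x,s+\ell^2t)$. We keep the same letters for the rescaled domain, spaces, drifts, actuators, and inputs. Then
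\begin{equation}\label{sys-w}
\p_tw-\Delta w+b\cdot\nabla w-\kappa w=\sum_{j=1}^Mu_j\Phi_j,\qquad|b|\le\beta,
\end{equation}
where $\kappa\coloneqq\ell^2(R+\mu-1)$ satisfies
\begin{equation}\label{kappa}
\tfrac12\ex^{-\Lambda}\le\kappa\le\beta^2.
\end{equation}
By a \emph{trajectory} we mean a solution of~\eqref{sys-w} that the law produces from some drift $|b|\le\beta$ and some initial state with $|w(0)|_H\le1$. All trajectories satisfy $|w(t)|_H\le D$. Their inputs are uniformly bounded in $L^2(0,T)$ for each~$T$.

For a vector field $\Theta\in C_c^\infty(\Omega,\bbR^d)$ define
\begin{align*}
\clN(\Theta)&\coloneqq\sup\bigl\{|(w(t),\diver\Theta)_H|\bigm|w\mbox{ is a trajectory},\ t>0\bigr\},\\
[\Theta](x)&\coloneqq|\Theta(x)|+|\diver\Theta(x)|+|\nabla\diver\Theta(x)|.
\end{align*}
Then $\clN$ is a seminorm. Letting $t\to0$ for the first inequality, we find
\begin{equation}\label{N-equiv}
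|\diver\Theta|_H\le\clN(\Theta)\le D|\diver\Theta|_H.
\end{equation}

\subsection{A consequence of causality}
We call a scalar or vector function \emph{elementary} if it is a finite sum of terms $t^j\ex^{-\alpha t}f(x)$, with $j\ge0$ an integer, $\alpha>0$, and $f\in C_c^\infty(\Omega)$.

\begin{lemma}\label{L:key}
Let $z$ and~$G$ be elementary, with $z(t)\perp\clU$ for all $t\ge0$. Assume that, for some measurable drift~$\bar b$,
\begin{equation}\label{adj}
\p_tz+\Delta z+\diver(\bar bz)+\kappa z=\diver G,\qquad|\bar b|\le\beta-1.
\end{equation}
Let $\delta>0$ and $\Theta\in C_c^\infty(\Omega,\bbR^d)$ satisfy $\diver\Theta\perp\clU$ and $[\Theta]\le|z(t)|$ for all $t\in[0,\delta]$. Then
\[
\clN(\Theta)\le2(\delta^{-1}+\kappa+\beta)\int_0^\infty\clN(G(t))\,\rmd t.
\]
\end{lemma}

\begin{proof}
Fix a trajectory~$w$, with drift~$b$, and a time $t_0>0$. Let $\mathbf e(p)\coloneqq p/|p|$ for $p\in\bbR^d\setminus\{0\}$, and $\mathbf e(0)\coloneqq0$. For $0<\varepsilon<\delta$ we define two trajectories~$w^\pm$ with the same initial state as~$w$, and we write $Y^\pm(t)\coloneqq w^\pm(t_0+t)$. Their drifts equal~$b$ before time~$t_0$, and afterwards
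\[
b^\pm(t_0+t)\coloneqq\begin{cases}\bar b(t)\mp\sign(z(t))\,\mathbf e(\nabla Y^\pm(t-\varepsilon)),&\varepsilon<t<\delta,\\ \bar b(t),&\mbox{for all other }t>0.\end{cases}
\]
By causality, this defines $b^\pm$ and~$w^\pm$ recursively on successive intervals of length~$\varepsilon$, and $Y^\pm(0)=w(t_0)$. Clearly $|b^\pm|\le\beta$.

Since $t_0>0$, we have $w(t_0)\in V$. The inputs are uniformly bounded in~$L^2$. So the functions~$Y^\pm$ are bounded, uniformly in~$\varepsilon$, in $L^2((0,\delta),\mathrm D(A))\cap H^1((0,\delta),H)$, and hence in $C([0,\delta],V)$. From $|f|_V^2\le|Af|_H|f|_H$ we get
\[
\int_\varepsilon^\delta|Y^\pm(t)-Y^\pm(t-\varepsilon)|_V^2\,\rmd t=O(\varepsilon).
\]
Note also that $|p|-2|p-p'|\le\mathbf e(p')\cdot p\le|p|$. Put $J^\pm\coloneqq\int_0^\delta\int_\Omega|\nabla Y^\pm||z|\,\rmd x\,\rmd t$. When we test the equation for~$Y^\pm$ with~$z$, the control term vanishes, and as $\varepsilon\to0$ we obtain
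\[
-(w(t_0),z(0))_H=\int_0^\infty(Y^\pm,\diver G)_H\,\rmd t\pm J^\pm+o(1).
\]
The left-hand side is the same for both signs. Subtracting, and using that $w^\pm$ are trajectories, we find
\[
J^++J^-\le2\int_0^\infty\clN(G(t))\,\rmd t+o(1).
\]

Now test the equation for~$Y^+$ on~$(0,\delta)$ with $(1-t/\delta)\diver\Theta$. The control term vanishes again, and $(Y^+,\diver\Theta)_H=-(\nabla Y^+,\Theta)_H$. Therefore
\begin{align*}
|(w(t_0),\diver\Theta)_H|&\le\int_0^\delta\!\!\int_\Omega|\nabla Y^+|\bigl((\delta^{-1}+\kappa)|\Theta|+\beta|\diver\Theta|+|\nabla\diver\Theta|\bigr)\,\rmd x\,\rmd t\\
&\le(\delta^{-1}+\kappa+\beta)J^+.
\end{align*}
Let $\varepsilon\to0$, and take the supremum over $w$ and~$t_0$.
\end{proof}

\subsection{Test functions on a tree of shells}\label{sS:tree}
Put $r_*\coloneqq\Lambda+2$ and $\eta\coloneqq2^{-10}$. Assume that the rescaled domain contains disjoint balls $\ball(x_i,r_*+2)$, $1\le i\le n$. A \emph{word} of length $l\ge0$ is a tuple $v=(i;j_1,\dots,j_l)$ with $1\le i\le n$ and digits $j_m\in\{0,1\}$. Its radius and its shell are
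\[
r_v\coloneqq r_*+\sum_{m=1}^l2^{-m}(1+\eta j_m),\qquad\Sigma_v\coloneqq\bigl\{x\bigm|\bigl||x-x_i|-r_v\bigr|<\eta2^{-l}\bigr\}.
\]
We write $v'$ for~$v$ with its last digit deleted, and $vj$ for~$v$ with the digit~$j$ appended. For $k\ge0$, let $W_k$ be the set of the $n2^{k+1}$ words of length~$k+1$, and put
\[
E_k\coloneqq1.01^kK,\qquad T_k\coloneqq\frac{4^{-k}}{4E_k},\qquad L_k\coloneqq\lceil18\eta^{-2}E_k\rceil,\qquad\delta_k\coloneqq\frac{T_k}{L_k}.
\]
By~\eqref{kappa} we have $(\kappa+1)\delta_k\le C$. We call a factor \emph{negligible} if it is at most $(CK2^k)^C$, with $C$ independent of~$K$. Examples are $\delta_k^{-1}$, $\kappa$, and~$\beta$. If $K$ is large, each negligible factor below is at most $\ex^{E_k/1000}$, for all~$k$.

\begin{lemma}\label{L:test}
Let $K$ be large. For each $k\ge0$ and $v\in W_k$, there are elementary functions $z_v$, $G_v^-$, $G_v^+$ such that $z_v$ and $G_v\coloneqq G_v^-+G_v^+$ satisfy~\eqref{adj} for some drift, $\diver G_v\not\equiv0$, and the following hold.
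\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item All three functions are supported in $\ball(x_i,r_*+2)$, and $G_v^+$ is supported in~$\Sigma_v$. If $k=0$, then $G_v^-=0$. If $k\ge1$, then $G_v^-$ is supported in~$\Sigma_{v''}$, and all three functions are supported in $\{||x-x_i|-r_v|<2^{1-k}\}$.
\item As functions of time, they belong to a space of dimension at most~$CE_k$, which is the same for all $v\in W_k$.
\item We have $z_v\ge\ex^{-1.01E_k}$ on $\Sigma_{v'}\times[0,\delta_k]$.
\item The functions $g_k^\pm(t)\coloneqq\max_{v\in W_k}\sup_x[G_v^\pm(t)]$ satisfy
\[
\int_0^\infty g_k^-\,\rmd t\le\ex^{0.01E_k},\qquad\int_0^\infty g_k^+\,\rmd t\le\ex^{-2.2E_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x_i=0$ and write $r=|x|$. All cutoff functions below are smooth and radial, take values in~$[0,1]$, and have derivatives of order $m\le5$ bounded by~$C2^{mk}$.

\smallskip\noindent
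\emph{The case $k=0$.} Let $\chi$ be nonincreasing in~$r$, equal to~$1$ for $r\le r_v$, and equal to~$0$ for $r\ge r_v+\eta/4$. Put $\alpha\coloneqq5K$ and $q\coloneqq(1+\alpha^2r^2)^{1/2}$, so that $\alpha r\le q\le\alpha r+1$ and $|\nabla q|\le\alpha$. Choose $m_0>0$ such that
\[
f\coloneqq\chi(\ex^{-q}-m_0\ex^{-2q})
\]
has zero integral. The integrals of $\chi\ex^{-q}$ and of $\chi\ex^{-2q}$ are both comparable to~$\alpha^{-d}$. Hence $m_0\le C$ and $|f|\le C\chi\ex^{-q}$.

Let $\Xi$ be the smooth radial field with $\diver\Xi=f$. Its radial component is
\[
r^{1-d}\int_0^rf(\rho)\rho^{d-1}\,\rmd\rho=-r^{1-d}\int_r^\infty f(\rho)\rho^{d-1}\,\rmd\rho.
\]
Use the first expression for $r\le1/\alpha$. For $r\ge1/\alpha$, use the second, together with $\chi(\rho)\le\chi(r)$ and $\rho/r\le1+\alpha(\rho-r)$. In both ranges we get $|\Xi|\le C\alpha^{-1}\chi\ex^{-q}\le\chi\ex^{-q}$. Now define
\[
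Q\coloneqq\ex^{\alpha r_*-\kappa t}\bigl(\ex^{-t}\ex^{-q}+(1-\ex^{-t})m_0\ex^{-2q}\bigr),\qquad z_v\coloneqq\chi Q,\qquad G_v^+\coloneqq Q\nabla\chi.
\]
Then $\p_tz_v+\kappa z_v=-\ex^{\alpha r_*-(\kappa+1)t}\diver\Xi$. So the equation in~\eqref{adj} holds if
\[
\bar bz_v=\ex^{\alpha r_*-(\kappa+1)t}\,\Xi-\chi\nabla Q.
\]
The right-hand side is at most $(1+2\alpha)z_v=(\beta-1)z_v$ in modulus, so such a drift~$\bar b$ exists.

Only two exponentials in time occur. On $\Sigma_{v'}\times[0,\delta_0]$ we have $z_v\ge c\,\ex^{-\alpha\eta}$, which gives~(iii). On the support of~$\nabla\chi$ we have $q\ge\alpha(r_*+\frac12)$. By~\eqref{kappa} and $\alpha r_*\ge\Lambda$,
\[
\int_0^\infty g_0^+\,\rmd t\le C\alpha^2\ex^{-\alpha/2}\bigl(1+\kappa^{-1}\ex^{-\alpha r_*}\bigr)\le CK^2\ex^{-2.5K},
\]
which gives~(iv).

\smallskip\noindent
\emph{The case $k\ge1$.} We omit the index~$k$ from $E$, $T$, $L$, $\delta$. Let $\psi$ equal~$1$ for $|r-r_{v''}|\le\eta2^{-k-1}$ and vanish for $|r-r_{v''}|\ge\eta2^{-k}$. Let $\chi$ equal~$1$ for $r_{v''}\le r\le r_v$ and vanish unless $r_{v''}-\eta2^{-k}<r<r_v+\eta2^{-k-2}$. Put
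\[
\gamma(t)\coloneqq\bigl(\tfrac tT\ex^{1-t/T}\bigr)^L,\qquad Z(t)\coloneqq\int_0^\infty\gamma(t+\tau)\,\Gamma_\tau*\psi\,\rmd\tau.
\]
We have $0\le\gamma\le1$ and $\int_0^\infty(1+t)\gamma^{1/2}\,\rmd t\le C$. Since $\eta-\log(1+\eta)\ge\eta^2/3$, we also have
\begin{equation}\label{gamma}
\gamma\ge\ex^{-2}\mbox{ on }[T,T+2\delta],\qquad\gamma\le\ex^{-3E}\gamma^{1/2}\mbox{ on }[(1+\eta)T,+\infty).
\end{equation}
Integration by parts in~$\tau$ gives $(\p_t+\Delta)Z=-\gamma\psi$. Hence
\[
f\coloneqq(\p_t+\Delta)(\chi Z)=-\gamma\chi\psi+2\nabla\chi\cdot\nabla Z+Z\Delta\chi
\]
is supported in $\Sigma_{v''}\cup\Sigma_v$. Define
\[
z_v\coloneqq\ex^{-\kappa t}\Delta(\chi Z),\qquad G_v\coloneqq\ex^{-\kappa t}\nabla f,
\]
and let $G_v^-$ and~$G_v^+$ be the parts of~$G_v$ in $\Sigma_{v''}$ and~$\Sigma_v$. Then \eqref{adj} holds with $\bar b=0$, and (i) holds. The time dependence is spanned by $t^j\ex^{-(\kappa+L/T)t}$, $0\le j\le L$, which gives~(ii).

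The spatial derivatives of~$Z(t)$ of order $m\le4$ are bounded by $C2^{mk}\int_t^\infty\gamma^{1/2}$. This gives the bound for~$g_k^-$. The distance from~$\Sigma_v$ to the support of~$\psi$ is at least $\rho\coloneqq\frac32(1-\eta)2^{-k}$. For $\tau\le(1+\eta)T$,
\[
\int_{|x|\ge\rho}\Gamma_\tau\,\rmd x\le\eta^{-d/2}\ex^{-(1-\eta)\rho^2/(4\tau)}\le C\ex^{-2.24E}.
\]
For larger~$\tau$ we use~\eqref{gamma}. Thus, on~$\Sigma_v$, the bounds for the derivatives of~$Z$ gain a factor~$C\ex^{-2.24E}$. This gives the bound for~$g_k^+$.

To prove~(iii), let $x\in\Sigma_{v'}$ and $t\in[0,\delta]$. Then $\chi=1$ near~$x$, and the distance from~$x$ to the support of~$\psi$ is at least~$2^{-k-1}$. For $|x'|\ge2^{-k-1}$ and $\tau\le2T$ we have $|x'|^2/(4\tau)\ge E/8$, and so
\[
\Delta\Gamma_\tau(x')=\tfrac1\tau\bigl(\tfrac{|x'|^2}{4\tau}-\tfrac d2\bigr)\Gamma_\tau(x')\ge\Gamma_\tau(x').
\]
Moreover, $\psi=1$ on a ball of radius $\eta2^{-k-1}$ contained in $\ball(x,(1+3\eta)2^{-k})$. Of the nonnegative contributions of $\tau\le2T$ we keep those of $\tau\in[T,T+\delta]$, and we bound the contribution of $\tau>2T$ by~\eqref{gamma}. This yields
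\[
\Delta Z(x,t)\ge c\,\delta\,2^{-kd}\ex^{-(1+3\eta)^2E}-C4^k\ex^{-3E}.
\]
As $(1+3\eta)^2<1.006$ and $\kappa\delta\le C$, (iii) follows.

Finally, in both cases $G_v$ is a compactly supported radial field. It is not identically zero; for $k\ge1$ this is because $\int_0^\infty\int f\,\rmd x\,\rmd t=-\int\chi Z(0)\,\rmd x<0$. Hence $\diver G_v\not\equiv0$.
\end{proof}

\subsection{A lemma on normed subspaces}
We shall attach a weight to each word by means of the next lemma. It combines the usual extreme point argument of linear programming with the maximization of a product of coordinates, as in proportional fairness~\cite{Kel97}.

\begin{lemma}\label{L:select}
Let $X\subseteq\bbR^N$ be a subspace of codimension at most~$m$, with a norm~$\|\cdot\|$. Call $\alpha\in[0,+\infty)^N$ \emph{admissible} if $\|c\|\le1$ for every $c\in X$ such that $|c_j|\le\alpha_j$ for all~$j$. There is $p\in X$ with $\|p\|\le1$ such that, for every admissible~$\alpha$ and every $\vartheta>0$,
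\[
\#\{j\mid|p_j|<\ex^{-\vartheta}\alpha_j\}\le m+2N/\vartheta.
\]
\end{lemma}

\begin{proof}
Let $J$ be the set of coordinates that do not vanish identically on~$X$. Let $p$ maximize $\prod_{j\in J}|p_j|$ on the unit ball of~$X$. The maximum is positive. If $\|c\|\le1$ and $|t|\le1$, then $(p+tc)/2$ is in the unit ball, and so
\[
\sum_{j\in J}\log|1+tc_j/p_j|\le N\log2.
\]
For every real~$x$ we have $\frac12\int_{-1}^1\log|1+tx|\,\rmd t\ge\log_+|x|-1$. Indeed, for $|x|\le1$ this average equals $\frac12\int_0^1\log(1-t^2x^2)\,\rmd t\ge\log2-1$. For $|x|\ge1$ it equals $\log|x|+\frac12\int_{-1}^1\log|t+1/x|\,\rmd t\ge\log|x|-1$. Averaging over~$t$ therefore gives
\begin{equation}\label{logsum}
\sum_{j\in J}\log_+|c_j/p_j|\le2N.
\end{equation}
Now let $c$ be an extreme point of the polytope $X\cap\prod_j[-\alpha_j,\alpha_j]$. Then $|c_j|<\alpha_j$ for at most~$m$ indices; otherwise $X$ would contain a nonzero vector supported on these indices, and $c$ would not be extreme. By~\eqref{logsum}, at most $2N/\vartheta$ of the other indices satisfy $|p_j|<\ex^{-\vartheta}\alpha_j$.
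\end{proof}

\subsection{The number of actuators}
The following theorem is stated in the original variables.

\begin{theorem}\label{T:nec}
There are $c_2,C_2>0$, depending only on~$d$, with the following property. Let $2\le R+\mu\le B^2$, and let $\Lambda$ be as in~\eqref{Lambda}. Assume that $\Phi_1,\dots,\Phi_M\in H$ admit a causal $\mu$-stabilizing law on $\{(-R,b)\mid|b|\le B\}$. If an open set $\clO\subseteq\Omega$ contains $n\ge1$ disjoint balls of radius~$C_2\Lambda/B$, then
\[
M_\clO\coloneqq\dim\linspan\{\Phi_j|_\clO\mid1\le j\le M\}>c_2n.
\]
\end{theorem}

\begin{proof}
Take $C_2\coloneqq5\beta$. After rescaling, the balls have radius $5\Lambda\ge r_*+2$, so section~\ref{sS:tree} applies. All test functions are supported in the rescaled set~$\clO$.

\smallskip\noindent
\emph{Step 1: types.} Partition~$W_k$ into \emph{types} according to the last~$13$ digits of a word, and into \emph{subtypes} according to the last~$14$ digits. For shorter words, use all the digits. There are at most $2^{14}$ subtypes, and each type is the union of at most two of them.

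Two distinct words of the same type either belong to different balls, or have radii that differ by at least $\eta2^{12-k}=2^{2-k}$. The latter is possible only for $k\ge13$. By Lemma~\ref{L:test}(i), their test functions have disjoint supports. Moreover, for a fixed digit~$j$, the map $v\mapsto vj$ sends each subtype of~$W_k$ injectively into a type of~$W_{k+1}$. For $k\ge1$, the map $v\mapsto v'$ sends it injectively into a type of~$W_{k-1}$.

\smallskip\noindent
\emph{Step 2: weights.} Let $X_k$ be the space of all $c\in\bbR^{W_k}$ such that, for every subtype~$\clT'$ and every $t\ge0$, the three functions
\[
\sum_{v\in\clT'}c_vz_v(t),\qquad\sum_{v\in\clT'}c_v\diver G_v^-(t),\qquad\sum_{v\in\clT'}c_v\diver G_v^+(t)
\]
are orthogonal to~$\clU$. By Lemma~\ref{L:test}(ii), $X_k$ has codimension at most $CE_kM_\clO$. Define
\[
\|c\|_k\coloneqq\max_{\clT\mbox{ \scriptsize a type}}\int_0^\infty\clN\Bigl(\sum_{v\in\clT}c_vG_v(t)\Bigr)\,\rmd t.
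\]
This is a norm, by~\eqref{N-equiv}, the disjointness of the supports, and $\diver G_v\not\equiv0$. For each~$k$, let $(p_v)_{v\in W_k}\in X_k$ be given by Lemma~\ref{L:select}.

Let $\clT\subseteq W_k$ be a type, and let $\Theta_v\in C_c^\infty(\Sigma_{v'},\bbR^d)$ for $v\in\clT$. We claim that
\begin{equation}\label{dom}
[\Theta_v]\le|p_v|\mbox{ for all }v\in\clT,\quad\sum_{v\in\clT}\diver\Theta_v\perp\clU\quad\Longrightarrow\quad\clN\Bigl(\sum_{v\in\clT}\Theta_v\Bigr)\le\ex^{1.02E_k}.
\end{equation}
Indeed, since the supports are disjoint, $z=\sum_\clT p_vz_v$ and $G=\sum_\clT p_vG_v$ satisfy~\eqref{adj} for some drift. By Lemma~\ref{L:test}(iii), Lemma~\ref{L:key} applies to $\Theta=\ex^{-1.01E_k}\sum_\clT\Theta_v$ with $\delta=\delta_k$. We have $\int_0^\infty\clN(G)\,\rmd t\le1$, and the factor $2(\delta_k^{-1}+\kappa+\beta)$ is negligible. This proves~\eqref{dom}.

\smallskip\noindent
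\emph{Step 3: admissible vectors.} Fix $j\in\{0,1\}$, and put
\[
\alpha_v\coloneqq\min\bigl\{\ex^{-1.04E_k}|p_{v'}|,\ \ex^{1.11E_k}|p_{vj}|\bigr\},\qquad v\in W_k.
\]
Here and in~\eqref{three} the first entry is omitted when $k=0$. Let $c\in X_k$ with $|c_v|\le\alpha_v$, and let $\clT'$ be a subtype. The field $G_v^-$ is supported in $\Sigma_{(v')'}$, and $G_v^+$ is supported in $\Sigma_{(vj)'}$. By Step~1 and the definition of~$X_k$, we may apply~\eqref{dom} at each time, at the levels $k-1$ and~$k+1$ respectively. By homogeneity,
\begin{align*}
\clN\Bigl(\sum_{v\in\clT'}c_vG_v^-(t)\Bigr)&\le\ex^{1.02E_{k-1}-1.04E_k}g_k^-(t)\qquad(k\ge1),\\
\clN\Bigl(\sum_{v\in\clT'}c_vG_v^+(t)\Bigr)&\le\ex^{1.02E_{k+1}+1.11E_k}g_k^+(t).
\end{align*}
By Lemma~\ref{L:test}(iv), each right-hand side has integral at most $\ex^{-0.01E_k}$. Hence $\|c\|_k\le4\ex^{-0.01E_k}\le1$, and $\alpha$ is admissible.

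By~\eqref{N-equiv} and Lemma~\ref{L:test}(iv), the constant vector $\alpha_v=c_*\ex^{-0.01E_k}$ is admissible too, where $c_*\coloneqq(2D|\Omega|^{1/2})^{-1}$.

\smallskip\noindent
\emph{Step 4: an uninterrupted chain.} Call $v\in W_k$ \emph{good} if
\begin{equation}\label{three}
|p_v|\ge c_*\ex^{-0.02E_k}\quad\mbox{and}\quad|p_v|\ge\min\bigl\{\ex^{-1.05E_k}|p_{v'}|,\ \ex^{1.1E_k}|p_{vj}|\bigr\}\mbox{ for }j=0,1.
\end{equation}
Apply Lemma~\ref{L:select}, with $\vartheta=0.01E_k$, to the three admissible vectors of Step~3. The proportion~$\pi_k$ of words of~$W_k$ that are not good then satisfies
\[
\sum_{k\ge0}\pi_k\le\sum_{k\ge0}\Bigl(\frac{CE_kM_\clO}{n2^{k+1}}+\frac{600}{E_k}\Bigr)\le\frac{CKM_\clO}n+\frac CK.
\]
Note that $D$ does not appear in this bound. Fix $K$ so large that the last term is below~$\frac12$, and suppose that $M_\clO\le c_2n$ with $c_2\coloneqq(2CK)^{-1}$. Then $\sum_k\pi_k<1$. Choose the index~$i$ and an infinite sequence of digits independently and uniformly at random. With positive probability, all the resulting words $v_k\in W_k$ are good. Fix such a sequence, and write $P_k\coloneqq|p_{v_k}|>0$.

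We claim that $P_{k+1}\le\ex^{-1.1E_k}P_k$ for all $k\ge0$. For $k=0$ this is~\eqref{three}. If it holds for~$k-1$, then
\[
P_k\le\ex^{-1.1E_{k-1}}P_{k-1}<\ex^{-1.05E_k}P_{k-1},
\]
so \eqref{three} forces $P_k\ge\ex^{1.1E_k}P_{k+1}$. This proves the claim. It follows that
\[
c_*\ex^{-0.02E_{k+1}}\le P_{k+1}\le\ex^{-1.1E_k}P_0\quad\mbox{for all }k,
\]
which is false for large~$k$. Therefore $M_\clO>c_2n$.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Omega\subset\bbR^d$ be a bounded connected Lipschitz domain, and consider~\eqref{sys} with Dirichlet or Neumann boundary conditions. There are $c,C,B_0>0$, depending only on~$\Omega$, such that for all $R,\mu\ge0$ and $B\ge B_0$ with $2\le R+\mu\le B^2$,
\[
c\left(\frac B{\log\bigl(\ex+\frac{B^2}{R+\mu}\bigr)}\right)^d\le M_*(R,B,\mu)\le C\left(\frac B{\log\bigl(\ex+\frac{B^2}{R+\mu}\bigr)}\right)^d.
\]
The upper bound is attained by indicator actuators and the feedback~\eqref{feed}. For these, $|y(t)|_H\le CB^{d/2}\ex^{-\mu(t-s)}|y_s|_H$ for all $(a,b)\in\clC(R,B)$ and all $t\ge s\ge0$.
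\end{theorem}

\begin{proof}
We have $\Lambda/B\le B^{-1}\log(\ex+B^2)$, which is small if $B_0$ is large. Then $\Omega$ contains at least $c(B/\Lambda)^d$ disjoint balls of radius $C_2\Lambda/B$, and Theorem~\ref{T:nec} gives the lower bound.

For the upper bound, let $h\coloneqq c_3\Lambda/B\le1$, with $0<c_3\le1/(4C_0)$. Take a maximal $\frac h2$-separated set $\{x_j\}\subset\Omega$, and put $\omega_j\coloneqq\Omega\cap\ball(x_j,h/4)$. Since $\Omega$ is Lipschitz, $|\omega_j|\ge\sigma h^d$ for some $\sigma=\sigma(\Omega)\in(0,1]$. Thus Assumption~\ref{A:act} holds, with $M\le|\Omega|\sigma^{-1}h^{-d}$. From $2\le R+\mu\le B^2$ we get $(1+R+\mu)B^{-2}\le C\ex^{-\Lambda}$, and so
\[
(1+R+\mu)h^2\ex^{2C_0(1+Bh)}\le Cc_3^2\Lambda^2\ex^{-\Lambda/2}\le Cc_3^2.
\]
For small $c_3=c_3(\Omega)$ this is at most~$\sigma^2$, and then some~$\lambda$ satisfies~\eqref{cond}. Theorem~\ref{T:suff} completes the proof, since $h^{-1}\le B/c_3$.
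\end{proof}

\section{Further remarks}\label{S:remarks}

\subsection{On the volume covered by the actuators}
As in~\cite{Rod22}, the total volume can be made as small as we wish. In the last proof, replace the radius~$h/4$ by~$rh/4$, with $r\in(0,1]$. Then $|\omega|\le Cr^d$ and $\sigma\ge cr^d$. The upper bounds persist, with constants that depend on~$r$.

\subsection{On the energy method and on abstract equations}
Let $B$ be large and $M\le cB^d$, with $c$ small. Fix a nonzero $\psi\in C_c^\infty(\ball(0,1))$, and put $r\coloneqq C_\psi/B$ with $C_\psi$ large. Then $\Omega$ contains $M+1$ disjoint balls $\ball(x_j,r)$. Some nonzero linear combination~$v$ of the functions $\psi((x-x_j)/r)$ is orthogonal to~$\clU$. By scaling,
\[
|v|_V^2<B\int_\Omega|v||\nabla v|\,\rmd x\qquad\mbox{and}\qquad2|v|_V\le B|v|_H.
\]
This has two consequences.

First, take $a=0$, $b=-B\sign(v)\,\mathbf e(\nabla v)$, and $y(0)=v$, with $\mathbf e$ as in the proof of Lemma~\ref{L:key}. For any input in~$L^2$ we have $y\in C([0,1],V)\cap H^1((0,1),H)$. Since $v\perp\clU$, the control contributes~$o(t)$ to the energy identity on~$(0,t)$. Hence $|y(t)|_H>|v|_H$ for small $t>0$. So no feedback with $M\le cB^d$ makes the $H$-norm nonincreasing on the whole class, and some overshoot in~\eqref{est-H} is unavoidable when $\Lambda$ is large.

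Second, the nonlocal operator $A_{\rm rc}y\coloneqq-|v|_H^{-2}(y,Av+v)_H\,v$ has norm at most~$B$ in $\clL(V,H)$. If it replaces $ay+b\cdot\nabla y$ in~\eqref{sys}, then $(y(t),v)_H=\ex^t(y(0),v)_H$ for every input. Thus the abstract class of~\cite{Rod22} does require order~$B^d$ actuators. The logarithmic gain depends on the local structure of the convection term.

\section{Conclusions}\label{S:concl}
For $2\le R+\mu\le B^2$ and large~$B$, the number of actuators needed for causal stabilization of~\eqref{sys} on~$\clC(R,B)$ has order $(B/\Lambda)^d$. A static feedback of local averages attains this order. Other shapes of the actuators, nonlinearity, memory, and knowledge of the past and present coefficients can save at most a constant factor.

\subsection{Open questions}
Theorem~\ref{T:suff} holds for all parameters, but no lower bound is proved here for $R+\mu>B^2$. We have not determined whether $M_*(R,B,\mu)(B^{-1}\log B)^d$ converges as $B\to+\infty$, for fixed $R$ and~$\mu$. It would also be of interest to know whether the logarithmic gain survives for parabolic systems, where the maximum principle is not available.

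\end{document}
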